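\documentclass[a4paper,12pt,reqno]{amsart}

\usepackage{amssymb,tikz}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\ra{\rightarrow}
\def\la{\leftarrow}
\def\bi{\leftrightarrow}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\title[]{The Cost of Cycles in Conditional Path Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a singly-connected path diagram, conditioning never reverses the sign of a covariance. We determine how this guarantee degrades in linear Gaussian models whose diagram is $k$ edges away from being singly-connected. Given two variables and $N$ candidate covariates, we ask for a list of conditioning sets, chosen without knowing the parameters, that exhibits a sign reversal whenever any of the $2^N$ sets does. For $k=1$, two sets suffice. For each fixed $k\geq 2$, $O(N^{2k-2})$ sets suffice, and we construct diagrams that require $\Omega(N^{2k-2})$. For finding the largest and smallest partial covariance, the worst-case order is $N^{2k}$. When the parameters are given and $k$ is unrestricted, deciding whether some set reverses the sign is NP-complete. Under the exponential time hypothesis, the exponent of the running time cannot be $o(k)$.
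\end{abstract}

\maketitle

\section{Introduction}

A path diagram records which coefficients and error covariances of a linear structural equation model may be non-zero, and path analysis reads the covariance $\sigma_{XY}$ off its paths \citep{Wright1921}. \citet{Penna2020,Penna2023} carries this over to the partial covariance $\sigma_{XY\cdot S}$. Under his conditions, conditioning multiplies the covariance by ratios of partial variances, and so it cannot reverse the sign. In particular, singly-connected diagrams are free of Simpson's paradox for every conditioning set. \citet{Penna2020} also treats some diagrams with cycles, in which the open paths share a subpath, and proposes relaxing the conditions further.

In this work, we determine how far the guarantee over all conditioning sets can be extended. One cycle already permits a reversal \citep{Pearl2013}. However, a diagram may still tell us where to look for it. Suppose that $N$ nodes are candidates for conditioning, and that deleting $k$ edges makes the diagram singly-connected. How many of the $2^N$ conditioning sets must be examined, if they are to be chosen from the diagram alone? We obtain the following worst-case answers for $N \geq 2$.
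\begin{center}
\medskip
\begin{tabular}{l|ccc}
 & $k=0$ & $k=1$ & fixed $k\geq 2$\\ \hline
To detect a sign reversal & $0$ & $2$ & $\Theta(N^{2k-2})$\\
To find the extremes of $\sigma_{XY\cdot S}$ & $2$ & $\Theta(N^2)$ & $\Theta(N^{2k})$
\end{tabular}
\medskip
\end{center}
The upper bounds allow colliders, bidirected edges and any number of other nodes. For the lower bounds, we construct directed acyclic graphs in which each of $\Omega(N^{2k-2})$ sets is, for some parameter values, the only set that reverses the sign. We also show that, under the exponential time hypothesis, an algorithm that knows all the parameters cannot reduce the exponent to $o(k)$.

Several earlier works are related to ours. \citet{ChaudhuriRichardson2003} and \citet{Chaudhuri2014} order squared partial correlations under different conditioning sets, in singly-connected diagrams or under suitable independencies. \citet{Pearl2014} gives a diagram in which the sign flips repeatedly along one sequence of conditioning sets. Examining a regression coefficient over all choices of covariates is a form of extreme bounds analysis \citep{Leamer1983}. For this task, \citet{KnaebleDutter2017} give sufficient conditions for no subset to reverse the sign, and \citet{Knaeble2024} give an exact branch and bound algorithm, with no guarantee of improving on exhaustive search. We know of no earlier bounds in terms of the number of cycles.

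Our proofs borrow two ideas. One is that the extreme entries of the inverse of an interval matrix occur at vertices described by two sign vectors \citep{Rohn1993}. There are exponentially many such vertices in general, and related problems are NP-hard \citep{PoljakRohn1993}. The other is that the number of cycles of a graph constrains sign changes on it, as in the nodal count of \citet{Berkolaiko2008} for eigenvectors.

Section \ref{sec:tests} states the upper and lower bounds and illustrates them. Section \ref{sec:Simpson} turns to the computational problem of excluding Simpson's paradox. Section \ref{sec:discussion} discusses limitations. The proofs are in the appendix.

\section{Sign Tests and Range Tests}\label{sec:tests}

Let $G$ be a path diagram with node set $V$. Its variables, collected in a vector $\xi$, satisfy $L\xi=\epsilon$. The matrix $L$ has unit diagonal, $-L_{BA}$ is the coefficient of the edge $A\ra B$, and the remaining entries are zero. The errors $\epsilon$ are Gaussian with a positive definite covariance matrix $\Omega$, where $\Omega_{AB}=0$ for $A \neq B$ unless $A\bi B$. We require $L$ to be invertible, which is automatic if $G$ has no directed cycle. The covariance matrix is $\Sigma=L^{-1}\Omega L^{-T}$, and $\beta_{YX\cdot S}=\sigma_{XY\cdot S}/\sigma^2_{X\cdot S}$ is the partial regression coefficient.

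The \emph{cycle rank} $k$ of $G$ is its number of edges, minus its number of nodes, plus its number of connected components. Edges with the same endpoints are counted separately. Thus, $k$ is the least number of edges whose deletion leaves a singly-connected diagram.

Fix two nodes $X$ and $Y$, and a set $W\subseteq V\setminus\{X,Y\}$ of $N$ \emph{candidates}. The other nodes are never conditioned on and may be unobserved. A set $S\subseteq W$ \emph{reverses the sign} if $\sigma_{XY}\,\sigma_{XY\cdot S}<0$. A family of subsets of $W$ is
\begin{itemize}
\item a \emph{sign test} if, for all parameter values for which some subset of $W$ reverses the sign, some member of the family does, and
\item a \emph{range test} if, for all parameter values, the maxima and minima of $\sigma_{XY\cdot S}$ and $\beta_{YX\cdot S}$ over $S\subseteq W$ are attained in the family.
\end{itemize}

For instance, let $G$ consist of $X\la A\ra Y$ and $X\la B\ra Y$, with $W=\{A,B\}$. If the two paths contribute $2$ and $-1$ to $\sigma_{XY}$, then
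\[
\sigma_{XY}=1,\qquad \sigma_{XY\cdot A}=-1,\qquad \sigma_{XY\cdot B}=2,\qquad \sigma_{XY\cdot AB}=0.
\]
So every sign test contains $\{A\}$ and, by symmetry, $\{B\}$. Hence two sets can be necessary when $k=1$.

\subsection{Main Contribution}\label{sec:main}

Our tests are read off an undirected graph $H$, which has two nodes $A$ and $A^*$ for each $A\in V$. Its edges are $A - A^*$ for each node $A$, $A - B^*$ for each edge $A\ra B$, and $A^* - B^*$ for each edge $A\bi B$. The cycle rank of $H$ is also $k$.

A \emph{signing} assigns a value $s(u,v)=\pm1$ to every ordered pair of adjacent nodes of $H$, so that $s(v,u)=s(u,v)$ if both nodes are starred and $s(v,u)=-s(u,v)$ otherwise. The sign of a path is the product of these values along it. Write $T_{u:v}$ for the path from $u$ to $v$ in a tree $T$. When $G$ is connected, our range test consists of the sets
\begin{equation}\label{eq:family}
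\{v\in W : s(T_{X:v})\,s(T'_{v:Y})=\eta\},
\end{equation}
where $s$ is a signing, $T$ and $T'$ are spanning trees of $H$, and $\eta=\pm1$. Our sign test applies the same construction to certain pieces of $H$, with one omitted edge of each tree fixed in advance.

\begin{theorem}\label{the:upper}
Consider a path diagram with cycle rank $k$ and $N$ candidates.
\begin{itemize}
\item[(a)] There is a range test with at most $2^{k+1}\binom{2N+3k+1}{k}^2$ members.
\item[(b)] There is a sign test with no members if $k=0$, at most two members if $k=1$, and at most $2^{k+1}\binom{2N+3k}{k-1}^2$ members if $k\geq2$.
\end{itemize}
For fixed $k$, both tests can be listed in time polynomial in the size of the diagram.
\end{theorem}

The case $k=0$ of part (b) is due to \citet{Penna2023}. The next theorem shows that neither exponent can be lowered.

\begin{theorem}\label{the:lower}
For all $k,h\geq1$, there is a directed acyclic graph $G_{k,h}$ with cycle rank $k$ and $kh$ childless candidates, and a family $\mathcal S$ of $\big(\binom h2+1\big)^k$ sets of candidates, such that the following holds for every $S^\circ\in\mathcal S$.
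\begin{itemize}
\item[(a)] For some parameter values, $S^\circ$ is the only maximizer of $|\sigma_{XY\cdot S}|$ and the only maximizer of $|\beta_{YX\cdot S}|$.
\item[(b)] Add the edge $X\ra Y$, which raises the cycle rank to $k+1$. Then, for some parameter values, $S^\circ$ is the only set that reverses the sign.
\end{itemize}
\end{theorem}

Together, the theorems give an estimate that holds even if $k$ grows with $N$. Let $\rho(N,k)$ and $\tau(N,k)$ be the worst-case sizes of a smallest range test and a smallest sign test, over all diagrams with cycle rank at most $k$ and at most $N$ candidates.

\begin{corollary}\label{cor:order}
For $1\leq k\leq N$, both $\rho(N,k)$ and $\tau(N,k+1)$ lie between
\[
\Big(\frac{N}{3k}\Big)^{2k}\qquad\text{and}\qquad\Big(\frac{62N}{k}\Big)^{2k}.
\]
\end{corollary}

\subsection{Examples}\label{sec:examples}

\begin{figure}
\begin{tabular}{c|c}
\begin{tikzpicture}[inner sep=1mm]
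\node at (0,0) (X) {$X$};
\node at (1.5,0.6) (A) {$A$};
\node at (1.5,-0.6) (B) {$B$};
\node at (3,0) (Y) {$Y$};
\node at (0.4,1.4) (QA) {$Q_A$};
\node at (2.6,1.4) (PA) {$P_A$};
\node at (0.4,-1.4) (QB) {$Q_B$};
\node at (2.6,-1.4) (PB) {$P_B$};
\path[->] (X) edge (A) (X) edge (B) (A) edge (Y) (B) edge (Y)
(QA) edge (A) (A) edge (PA) (QB) edge (B) (B) edge (PB);
\end{tikzpicture}
&
\begin{tikzpicture}[inner sep=1mm]
\node at (0,0) (U0) {$U_0$};
\node at (1.4,0) (U1) {$U_1$};
\node at (2.8,0) (U2) {$U_2$};
\node at (4.2,0) (U3) {$U_3$};
\node at (5.6,0) (U4) {$U_4$};
\node at (2.8,1.4) (C) {$C$};
\node at (1.4,-1.4) (P1) {$P_1$};
\node at (2.8,-1.4) (P2) {$P_2$};
\node at (4.2,-1.4) (P3) {$P_3$};
\path[->] (U0) edge (U1) (U1) edge (U2) (U2) edge (U3) (U3) edge (U4)
(U0) edge (C) (U4) edge (C) (U1) edge (P1) (U2) edge (P2) (U3) edge (P3);
\end{tikzpicture}
\end{tabular}
\caption{Left: A diagram with a sign test of size two. Right: The building block of $G_{k,h}$, for $h=4$.}\label{fig:examples}
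\end{figure}

To illustrate Theorem \ref{the:upper}, take the left diagram in Figure \ref{fig:examples} with $W=\{P_A,Q_A,P_B,Q_B\}$. Our sign test consists of $\{P_A,Q_B\}$ and $\{P_B,Q_A\}$. This agrees with reading partial variance ratios as deflation factors. Conditioning on a child of a mediator deflates its path, and conditioning also on a parent of the mediator weakens the deflation. Each of the two sets deflates one path as much as possible and leaves the other alone.

The right diagram shows how the best choice can come to depend on the parameters. It is a chain $U_0\ra\cdots\ra U_h$ with a collider $U_0\ra C\la U_h$ and a child $P_j$ of each inner node $U_j$. The candidates are $C,P_1,\ldots,P_{h-1}$. Choose numbers $1/8=r_0<r_1<\cdots<r_h=8$. Give every $U_j$ variance one, and give $U_{j-1}\ra U_j$ the coefficient $\sqrt{r_{j-1}/r_j}$. Let $C=U_0+U_h+\epsilon_C$ and $P_j=U_j+\epsilon_{P_j}$, with error variances $9/8$ and $1/\delta$.

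Put $f_j=1/\sqrt{8r_j}$. Then $\sigma_{U_0U_j}=f_j$, $\sigma_{U_jU_h}=r_jf_j$, and $\sigma_{U_0C}=\sigma_{U_hC}=\sigma_C^2/3$. It follows that
\begin{equation}\label{eq:block}
\sigma_{U_0U_j\cdot C}=\frac{f_j(2-r_j)}{3},\qquad
\sigma_{U_jU_h\cdot C}=\frac{f_j(2r_j-1)}{3}.
\end{equation}
Each of these changes sign once along the chain, at a place that we control through the numbers $r_j$. For small $\delta$, the set that maximizes $|\sigma_{U_0U_h\cdot S}|$ consists of $C$ and the nodes $P_j$ between the two sign changes. So one cycle gives about $h^2/2$ possible maximizers. The diagram $G_{k,h}$ joins $k$ such blocks in series.

\section{Simpson's Paradox}\label{sec:Simpson}

Since $\beta_{YX\cdot S}$ and $\sigma_{XY\cdot S}$ have the same sign, a set reverses the sign exactly when it produces Simpson's paradox in the sense of \citet{Penna2020}. Theorem \ref{the:upper} therefore reduces the search for the paradox to polynomially many regressions when $k$ is fixed.

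Theorem \ref{the:lower} limits every reduction of this kind, whatever formula for $\sigma_{XY\cdot S}$ it rests on. Its proof shows somewhat more. The signs of the path coefficients are the same for all $S^\circ\in\mathcal S$, so knowing them does not help. Nor does it help to choose each regression after seeing the signs of the earlier ones, because all these signs agree until $S^\circ$ is tried. Moreover, the candidates are childless, so the operation of conditioning a diagram in \citet{Penna2020} leaves these examples unchanged.

It remains possible that some other computation on the parameters is much faster. Consider the following problem, which we call \textsc{Reversal}. The input is a path diagram with rational parameters, together with $X$, $Y$ and $W$. The question is whether some subset of $W$ reverses the sign. Our sign test solves it in time $f(k)\,\ell^{2k+O(1)}$ for some function $f$, where $\ell$ is the length of the input. Recall that the exponential time hypothesis asserts that, for some $c>0$, 3-SAT with $n$ variables cannot be solved in time $O(2^{cn})$.

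\begin{theorem}\label{the:hard}
\textsc{Reversal} is NP-complete. Under the exponential time hypothesis, it cannot be solved in time $f(k)\,\ell^{o(k)}$ for any function $f$. Both statements hold for directed acyclic graphs with childless candidates.
\end{theorem}

Thus, unless $\mathrm{P}=\mathrm{NP}$, no condition that can be checked in polynomial time characterizes the absence of the paradox for given $X$, $Y$, $W$ and parameter values.

\section{Discussion}\label{sec:discussion}

We have measured how the absence of Simpson's paradox in singly-connected diagrams degrades as edges are added. The first cycle costs two regressions, and each further cycle raises the worst-case exponent of $N$ by two. Bounded treewidth cannot take the place of bounded cycle rank. Indeed, the diagrams in Theorem \ref{the:lower}(b) have treewidth two and maximum degree three, and for $h=4$ they require $7^{N/4}$ sets.

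Our results concern population quantities, and the lower bounds are worst-case statements. Two questions remain open. First, the nodes on the chains of $G_{k,h}$ are not candidates. The exponents may be smaller when every node other than $X$ and $Y$ is a candidate. Second, Theorem \ref{the:hard} determines the exponent of the running time only up to a constant factor. An algorithm that uses the parameter values may improve on $2k$.

\section*{Appendix: Proofs}

For a matrix $A$ indexed by nodes, $A[K]$ is the principal submatrix on the nodes of $K$, and $K-S$ is $K$ with the nodes in $S$ deleted. The empty matrix has determinant one. We write $D_S$ for the diagonal matrix with ones on $S$ and zeros elsewhere. The weight of a path $\pi=(u_0,\ldots,u_m)$ is $w(\pi)=\prod_{i=1}^m(-A_{u_{i-1}u_i})$. We use the classical expansion of the adjugate \citep[see][]{Maybee1989}: If $A$ is indexed by $K$ and $a\neq b$, then
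\begin{equation}\label{eq:paths}
\adj(A)_{ab}=\sum_{\pi}w(\pi)\det A[K-\pi],
\end{equation}
where $\pi$ ranges over the paths from $a$ to $b$. It follows from the Leibniz formula by grouping the permutations according to their cycle through $a$ and $b$. \citet{JonesWest2005} apply it to precision matrices. We apply it to
\[
M=\begin{pmatrix}0&L^T\\-L&\Omega\end{pmatrix},
\]
whose first block is indexed by $V$ and whose second block is indexed by the starred nodes. Its off-diagonal entries vanish outside the edges of $H$.

\begin{lemma}\label{lem:matrix}
We have $x^TMx\geq0$, with equality only if $x$ vanishes on the starred nodes. All principal minors of $M$ are non-negative. For $S\subseteq W$,
\[
\sigma_{XY\cdot S}=\frac{\adj(M[H-S])_{XY}}{\det M[H-S]},\qquad
\beta_{YX\cdot S}=\frac{\adj(M[H-S])_{XY}}{\det M[H-S-X]},
\]
and both denominators are positive.
\end{lemma}

\begin{proof}
The symmetric part of $M$ is block diagonal with blocks $0$ and $\Omega$, which gives the first claim. Hence no principal submatrix has a negative real eigenvalue, which gives the second. For any $S\subseteq V$, the Schur complement of $\Omega$ in $M[H-S]$ is $\Sigma^{-1}[V\setminus S]$. This matrix is positive definite, and its inverse is the covariance matrix given $S$. Cramer's rule gives the rest.
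\end{proof}

For an induced subgraph $K$ of $H$, let $\mathcal M(K)$ be the set of matrices $A$ indexed by $K$ such that
\begin{itemize}
\item $A_{uv}=0$ if $u$ and $v$ are distinct and non-adjacent,
\item for adjacent $u$ and $v$, $A_{vu}=A_{uv}$ if both are starred and $A_{vu}=-A_{uv}$ otherwise, and
\item $x^TAx>0$ for all $x\neq0$.
\end{itemize}
This is an open subset of a linear space, and its members have positive principal minors. A signing $s$ \emph{agrees} with $A$ if $s(u,v)$ is the sign of $-A_{uv}$ on every edge where $A_{uv}\neq0$.

\begin{lemma}\label{lem:tree}
Let $A\in\mathcal M(K)$ and let $x$ be column $b$ of $A^{-1}$. There is a tree $T$ in $K$ that contains $b$, whose nodes are those with $x_v\neq0$, and such that each such $x_v$ has the sign of $w(T_{v:b})$. The same holds for row $a$ of $A^{-1}$, with $w(T_{a:v})$.
\end{lemma}

\begin{proof}
We have $x_b=x^TAx>0$. Take a maximal tree $T$ that contains $b$ and satisfies $x_vw(T_{v:b})>0$ at all its nodes. Let $R$ be the set of the remaining nodes. Since $Ax$ vanishes on $R$,
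\[
0=x_R^TA[R]x_R+\sum_{v\in R,\;u\in T}x_vA_{vu}x_u.
\]
If $x_R\neq0$, then the first term is positive, and so $x_v(-A_{vu})x_u>0$ for some $v\in R$ and $u\in T$. The edge between $v$ and $u$ can then be added to $T$, a contradiction. For rows, apply this to $A^T$.
\end{proof}

In the next three lemmas, $K$ is a connected induced subgraph of $H$ with cycle rank $k'$, $a$ and $b$ are distinct nodes of $K$, and $W'$ is a set of $N'$ unstarred nodes of $K-a-b$. As in Equation \ref{eq:family}, let $\mathcal F$ be the family of the sets
\[
F(s,T,T',\eta)=\{v\in W' : s(T_{a:v})\,s(T'_{v:b})=\eta\},
\]
where $T$ and $T'$ are spanning trees of $K$. If each of the edges $e$ and $e'$ lies on a cycle of $K$, let $\mathcal F_{e,e'}$ be the subfamily with $e\notin T$ and $e'\notin T'$.

\begin{lemma}\label{lem:count}
We have
\[
|\mathcal F|\leq2^{k'+1}\binom{2N'+3k'+1}{k'}^2,\qquad
|\mathcal F_{e,e'}|\leq2^{k'+1}\binom{2N'+3k'}{k'-1}^2.
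\]
\end{lemma}

\begin{proof}
To \emph{switch} a signing at a node is to negate it on all the edges at that node. This multiplies $s(T_{a:v})s(T'_{v:b})$ by $-1$ if the node is $a$ or $b$, and by $1$ otherwise. So switching at most exchanges the two values of $\eta$. By switching, we can prescribe the signing on a fixed spanning tree. Hence $2^{k'+1}$ pairs $(s,\eta)$ suffice.

We now count the trees. Call the nodes in $W'\cup\{a,b\}$ terminals. Repeatedly delete leaves that are not terminals, which affects no cycle and no path between terminals. Suppose that $c$ non-terminals of degree at least three remain, and call these and the terminals branch nodes. The remaining edges split into $m$ \emph{links}, which are paths or cycles that begin and end at branch nodes and meet no branch node in between. Counting edges and degrees gives
\[
m=(N'+2+c)-1+k',\qquad 2m\geq N'+2+3c.
\]
Therefore $c\leq N'+2k'$ and $m\leq2N'+3k'+1$.

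A spanning tree omits $k'$ edges, which lie in distinct links. Its paths between terminals consist of whole links, so they depend only on which links are broken. This leaves at most $\binom m{k'}$ choices for each tree, and at most $\binom{m-1}{k'-1}$ if one omitted edge is prescribed.
\end{proof}

\begin{lemma}\label{lem:optimum}
Let $I$ be $\emptyset$, $\{a\}$ or $\{a,b\}$, and put
\[
\phi(A)=\frac{\adj(A)_{ab}}{\det A[K-I]}.
\]
Let $A\in\mathcal M(K)$ and $t>0$. The maximum and the minimum of $\phi(A+tD_S)$ over $S\subseteq W'$ are attained at sets $F(s,T,T',\eta)$ in which $s$ agrees with $A$. If $I=\{a,b\}$, and $e$ and $e'$ are edges on cycles that are incident with $b$ and $a$ respectively, then we can also require $e\notin T$ and $e'\notin T'$.
\end{lemma}

\begin{proof}
Let $K_p=K-(I\setminus\{a\})$ and $K_q=K-(I\setminus\{b\})$. Let $p$ be row $a$ of $A[K_p]^{-1}$, and let $q$ be column $b$ of $A[K_q]^{-1}$. We claim that, for $v\in W'$,
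\begin{equation}\label{eq:gradient}
\frac{\partial\phi}{\partial A_{vv}}=-c\,p_vq_v\qquad\text{with } c>0.
\end{equation}
Write $\Gamma=A^{-1}$ and $\Delta=\Gamma_{aa}\Gamma_{bb}-\Gamma_{ab}\Gamma_{ba}$. By Jacobi's identity for complementary minors, $\Gamma_{aa}$, $\Gamma_{bb}$ and $\Delta$ are positive, and $\phi$ equals $\Gamma_{ab}$, $\Gamma_{ab}/\Gamma_{aa}$ or $\Gamma_{ab}/\Delta$ in the three cases. As $\partial\Gamma_{uu'}/\partial A_{vv}=-\Gamma_{uv}\Gamma_{vu'}$, the three derivatives are
\begin{gather*}
-\Gamma_{av}\Gamma_{vb},\qquad
-\frac{\Gamma_{av}(\Gamma_{aa}\Gamma_{vb}-\Gamma_{va}\Gamma_{ab})}{\Gamma_{aa}^2},\\
-\frac{(\Gamma_{bb}\Gamma_{av}-\Gamma_{ab}\Gamma_{bv})(\Gamma_{aa}\Gamma_{vb}-\Gamma_{va}\Gamma_{ab})}{\Delta^2}.
\end{gather*}
The $(v,v')$ entry of $A[K-u]^{-1}$ is $\Gamma_{vv'}-\Gamma_{vu}\Gamma_{uv'}/\Gamma_{uu}$. So Equation \ref{eq:gradient} holds with $c$ equal to $1$, $1/\Gamma_{aa}$ and $\Gamma_{aa}\Gamma_{bb}/\Delta^2$, respectively.

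Call $v\in W'$ \emph{relevant} if it is connected to $a$ in $K_p$ and to $b$ in $K_q$. If $v$ is not relevant, then $p_vq_v=0$ throughout $\mathcal M(K)$, and so $\phi$ does not depend on $A_{vv}$. If $v$ is relevant, then $p_v$ and $q_v$ are non-zero rational functions of $A$. To see this, take the identity matrix, put small non-zero entries on the edges of one connecting path, and use Equation \ref{eq:paths}.

Consequently, for a dense set of $A\in\mathcal M(K)$, all the edge entries are non-zero and $p_vq_v\neq0$ at $A+tD_S$ for every $S$ and every relevant $v$. It suffices to treat such $A$. Indeed, $\phi$ is continuous, there are finitely many tuples $(s,T,T',\eta)$, and a signing that agrees with a matrix close enough to $A$ agrees with $A$.

Let $S$ be a maximizer, and evaluate $p$ and $q$ at $A+tD_S$. As a function of one diagonal entry, $\phi$ is a ratio of affine functions with positive denominator. So its derivative has constant sign as that entry moves between $A_{vv}$ and $A_{vv}+t$. By Equation \ref{eq:gradient}, a relevant $v$ belongs to $S$ if and only if $p_vq_v<0$.

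Lemma \ref{lem:tree} gives a tree in $K_p$ for $p$ and a tree in $K_q$ for $q$. Extend them to spanning trees $T$ and $T'$ of $K$, and let $s$ agree with $A$. Then $S$ and $F(s,T,T',-1)$ contain the same relevant nodes, so the latter is also a maximizer. For the minimum, use $\eta=1$. Finally, if $I=\{a,b\}$, then the two trees avoid $b$ and $a$ respectively. They can therefore be extended within the connected graphs obtained by deleting $e$ and $e'$ respectively.
\end{proof}

We will apply Lemma \ref{lem:optimum} with $A=M[K]+\varepsilon D_K$ and $t=1/\varepsilon$. A determinant is affine in each diagonal entry. Together with Equation \ref{eq:paths}, this shows that, as $\varepsilon\to0$,
\begin{equation}\label{eq:limit}
\begin{aligned}
\varepsilon^{|S|}\adj(A+tD_S)_{ab}&\to n(S):=\adj(M[K-S])_{ab},\\
\varepsilon^{|S|}\det\big((A+tD_S)[K-I]\big)&\to d(S):=\det M[K-S-I].
\end{aligned}
\end{equation}
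When $I=\{a,b\}$, the limit $d(S)$ may vanish. The next lemma excludes the indeterminate case.

\begin{lemma}\label{lem:nondegenerate}
Let $I=\{a,b\}$ and $n(\emptyset)\neq0$. Then no $S\subseteq W'$ has $n(S)=d(S)=0$.
\end{lemma}

\begin{proof}
Let $R_0=K-a-b$ and $R=R_0-S$. Up to sign, $n(S)$ is the determinant of
\[
B(R)=\begin{pmatrix}M_{ab}&M_{aR}\\M_{Rb}&M[R]\end{pmatrix}.
\]
Suppose that $d(S)=0$, and let $g$ be any non-zero vector with $M[R]g=0$. Extend $g$ by zeros to $R_0$. By Lemma \ref{lem:matrix}, it vanishes on the starred nodes. The nodes in $S$ are unstarred and the unstarred block of $M$ is zero, so $M[R_0]g=0$. The form of $M$ then gives $g^TM[R_0]=0$ as well. Since $B(R_0)$ is non-singular, every such $g$ satisfies $M_{aR}\,g\neq0$ and $g^TM_{Rb}\neq0$.

Now let $(c,y)$ be in the kernel of $B(R)$. Multiplying the lower block by $g^T$ gives $c=0$. Then $M[R]y=0$ and $M_{aR}\,y=0$, so $y=0$ by the previous paragraph. Hence $n(S)\neq0$.
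\end{proof}

\begin{proof}[Proof of Theorem \ref{the:upper}]
Different components of $G$ are independent, and the claims are trivial if $X$ and $Y$ lie in different ones. So assume that $G$ is connected.

(a) Take $K=H$, $a=X$, $b=Y$ and $W'=W$. By Equation \ref{eq:limit} and Lemma \ref{lem:matrix}, $\phi(A+tD_S)$ tends to $\sigma_{XY\cdot S}$ for $I=\emptyset$, and to $\beta_{YX\cdot S}$ for $I=\{X\}$. For every $\varepsilon>0$, its extremes over $\mathcal F$ equal its extremes over all subsets of $W$, by Lemma \ref{lem:optimum}. The same is then true in the limit. Lemma \ref{lem:count} bounds $|\mathcal F|$.

(b) Let $X=a_0,a_1,\ldots,a_r=Y$ be, in order, the nodes that lie on every path from $X$ to $Y$ in $H$. Each component of $H-\{a_0,\ldots,a_r\}$ is adjacent to one of these nodes or to two consecutive ones, since otherwise one of them could be bypassed. Let $K_i$ be induced by $a_{i-1}$, $a_i$ and the components adjacent to both. Let $U$ be the set of the nodes in no $K_i$, and let $W_i$ be the set of the candidates in $K_i-a_{i-1}-a_i$.

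No node of $K_i$ separates $a_{i-1}$ from $a_i$. So either $K_i$ is a single edge or, by Menger's theorem, it has a cycle through $a_{i-1}$ and $a_i$. In the second case, fix edges $e$ at $a_i$ and $e'$ at $a_{i-1}$ on this cycle, and form $\mathcal F_{e,e'}$ with $K=K_i$, $a=a_{i-1}$, $b=a_i$ and $W'=W_i$. Let $\mathcal T$ be the union of these families. It is empty if $k=0$. Otherwise, the cycle ranks $k_i\geq1$ of the pieces used sum to at most $k$, and so $\sum_i2^{k_i}\leq2^k$. Lemma \ref{lem:count} gives $|\mathcal T|\leq2^{k+1}\binom{2N+3k}{k-1}^2$.

We show that $\mathcal T$ is a sign test. The paths from $X$ to $Y$ are the concatenations of paths from $a_{i-1}$ to $a_i$ in $K_i$. After deleting such a path, no edge joins two of $U,K_1,\ldots,K_r$. By Equation \ref{eq:paths}, $\sigma_{XY\cdot S}=0$ if $S$ contains some $a_i$, and otherwise
\begin{equation}\label{eq:pieces}
\adj(M[H-S])_{XY}=\det M[U\setminus S]\;\prod_{i=1}^r n_i(S\cap W_i).
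\end{equation}
Here $n_i$ and $d_i$ denote the limits in Equation \ref{eq:limit} for $K_i$, with $I=\{a_{i-1},a_i\}$.

Suppose that $S$ reverses the sign. Then all the factors in Equation \ref{eq:pieces} are non-zero for both $\emptyset$ and $S$, and the first factor is positive. Hence $n_i(\emptyset)\,n_i(S\cap W_i)<0$ for some $i$. In particular, $K_i$ is not a single edge. Conversely, any $S'\subseteq W_i$ with $n_i(\emptyset)\,n_i(S')<0$ reverses the sign, because it changes no other factor.

Say that $n_i(\emptyset)>0$; in the other case, use maxima instead of minima. Write $\phi_\varepsilon(S')$ for $\phi(A+tD_{S'})$ on $K_i$. Its denominator is positive, so Equation \ref{eq:limit} gives a $\gamma>0$ with $\phi_\varepsilon(S\cap W_i)\leq-\gamma$ for all small $\varepsilon$. By Lemma \ref{lem:optimum}, some $S'\in\mathcal F_{e,e'}$ has $\phi_\varepsilon(S')\leq-\gamma$ along a sequence $\varepsilon\to0$. Thus $n_i(S')\leq0$. If $n_i(S')=0$, then $d_i(S')>0$ by Lemma \ref{lem:nondegenerate}, and so $\phi_\varepsilon(S')\to0$, a contradiction. Therefore $S'\in\mathcal T$ reverses the sign.

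If $k=1$, then at most one $K_i$ has a cycle, and $e$ and $e'$ determine $T$ and $T'$. There are two paths from $a_{i-1}$ to $a_i$. By Equation \ref{eq:paths}, $n_i$ takes both signs only if their weights have opposite signs. Lemma \ref{lem:optimum} thus lets us keep only the signings that give these paths opposite signs. There are two signings up to switching, and only one of them has this property. The two values of $\eta$ leave two sets.

Finally, the tests can be listed by running through the signings and the sets of broken links in the proof of Lemma \ref{lem:count}, at a polynomial cost for each choice.
\end{proof}

The remaining constructions use the following fact. Let $A$, $B$ and $Q_1,Q_2,\ldots$ be jointly Gaussian. Let $Z$ consist of the variables $Q_j+\epsilon_j$, where the $\epsilon_j$ are independent of each other and of the former variables, with variances $1/(\delta t_j)$. The inverse covariance matrix of $Z$ is $\delta\operatorname{diag}(t_j)+O(\delta^2)$ as $\delta\to0$, and so
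\begin{equation}\label{eq:weak}
\sigma_{AB\cdot Z}=\sigma_{AB}-\delta\sum_jt_j\,\sigma_{AQ_j}\sigma_{Q_jB}+O(\delta^2).
\end{equation}

\begin{proof}[Proof of Theorem \ref{the:lower}]
Consider the block of Section \ref{sec:examples}. Let $J$ be an interval of $\{1,\ldots,h-1\}$, possibly empty. There are $\binom h2+1$ such intervals. Choose $r_j\in(1/2,2)$ for $j\in J$, and $r_j\notin[1/2,2]$ for $j\notin J$. Write $\gamma(S)=\sigma_{U_0U_h\cdot S}$. If $C\notin S$, then $\gamma(S)=1/8+O(\delta)$. If $C\in S$, then Equations \ref{eq:block} and \ref{eq:weak} give
\[
\gamma(S)=-\frac14-\frac\delta9\sum_{j:P_j\in S}f_j^2(2-r_j)(2r_j-1)+O(\delta^2).
\]
The summands are positive for $j\in J$ and negative otherwise. So we can fix $\delta>0$ such that $\{C\}\cup\{P_j:j\in J\}$ is the only maximizer of $|\gamma(S)|$.

Let $G_{k,h}$ consist of $X$, $Y$ and $k$ copies of the block, joined by the $k+1$ edges
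\[
X\ra U_0^{(1)},\qquad U_h^{(i)}\ra U_0^{(i+1)}\quad(1\leq i<k),\qquad U_h^{(k)}\ra Y.
\]
Its cycle rank is $k$. Choosing an interval in each block and taking the union of the resulting sets defines $\mathcal S$. Given $S^\circ\in\mathcal S$, choose the parameters of each block as above. Give the joining edges the coefficient $\varepsilon$, and give $X$, $Y$ and each $U_0^{(i)}$ error variance one.

Let $S$ be any set of candidates, with part $S_i$ in block $i$. The candidates outside $S$ are childless and can be deleted. The precision matrix of the non-candidates given $S$ is then $\Theta-\varepsilon E+\varepsilon^2E'$. Here $\Theta$ is block diagonal and corresponds to $X$, $Y$ and the disconnected blocks, $E$ is the adjacency matrix of the joining edges, and $E'$ is diagonal. Expand the inverse in powers of $\varepsilon$. A term of its $(X,Y)$ entry must cross every joining edge, so
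\[
\sigma_{XY\cdot S}=\varepsilon^{k+1}\Big(\prod_{i=1}^k\gamma_i(S_i)+O(\varepsilon)\Big),\qquad\sigma^2_{X\cdot S}=1+O(\varepsilon),
\]
where $\gamma_i$ is the function $\gamma$ of block $i$. This proves (a) for small $\varepsilon>0$.

For (b), let $b(S)$ be the value of $\beta_{YX\cdot S}$ in this model. Since $Y$ is childless, adding $X\ra Y$ with coefficient $c$ changes it to $b(S)+c$. Take $c=-\theta\,b(S^\circ)$, with $\theta<1$ so close to one that $|c|>|b(S)|$ for all $S\neq S^\circ$. Then $b(S)+c$ has the sign of $c$ for $S\neq S^\circ$, and the opposite sign for $S^\circ$. As $S^\circ\neq\emptyset$, it is the only set that reverses the sign. Note that $c$ always has the sign $(-1)^{k+1}$, that all the other coefficients are positive, and that no set reverses the sign if we take $\theta>1$ instead.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:order}]
Take $h=\lfloor N/k\rfloor$ in Theorem \ref{the:lower}. Every range test in part (a) and every sign test in part (b) contains $\mathcal S$. Moreover, $\binom h2+1\geq(h+1)^2/9\geq(N/3k)^2$. In the other direction, Theorem \ref{the:upper} bounds both quantities by
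\[
2^{k+2}\binom{2N+3k+3}{k}^2\leq8^k\Big(\frac{8eN}{k}\Big)^{2k}\leq\Big(\frac{62N}{k}\Big)^{2k}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{the:hard}]
The problem is in NP, because a given set can be checked by rational linear algebra. We reduce from the following problem. Given $r$ lists of integers $0=x_{i0}<x_{i1}<\cdots<x_{im_i}$ with $m_i\geq1$, and an integer $\theta\geq0$, can one number be chosen from each list so that the sum is $\theta$?

\emph{A bilinear formulation.} For $j\geq1$, put $t_{ij}=x_{ij}-x_{i,j-1}$ and $z_{ij}=x_{ij}+x_{i,j-1}$. With $z_{i0}=0$, the numbers $z_{ij}$ increase strictly in $j$. For sets $J_i\subseteq\{1,\ldots,m_i\}$, define
\[
u_i=\sum_{j\in J_i}t_{ij},\qquad v_i=\sum_{j\in J_i}t_{ij}z_{ij}.
\]
The union of the intervals $[x_{i,j-1},x_{ij}]$ with $j\in J_i$ has length $u_i$, and the integral of $2x$ over it is $v_i$. Hence $v_i\geq u_i^2$, with equality if and only if $J_i=\{1,\ldots,j\}$ for some $j\geq0$, in which case $u_i=x_{ij}$. Define $u_i'$ and $v_i'$ likewise from a second collection of sets $J_i'$. With $\kappa=1+(\theta+\sum_ix_{im_i})^2$, let
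\[
\Phi=-\kappa\sum_i(v_i+v_i'-2u_iu_i')-\Big(\sum_iu_i-\theta\Big)\Big(\sum_iu_i'-\theta\Big).
\]
Each term of the first sum is the non-negative integer
\[
(v_i-u_i^2)+(v_i'-u_i'^2)+(u_i-u_i')^2.
\]
If one of them is positive, then $\Phi<0$ by the choice of $\kappa$. Otherwise, each $u_i$ is in list $i$ and $\Phi=-(\sum_iu_i-\theta)^2$. So $\Phi\leq0$, and the value zero is attained if and only if the answer is yes.

Write $\Phi=\sum_{l=1}^{r+3}f_lf_l'$, where the pairs $(f_l,f_l')$ are $(2\kappa u_i,u_i')$ for $1\leq i\leq r$, and
\[
\Big(-\kappa\sum_iv_i,\,1\Big),\qquad\Big(1,\,-\kappa\sum_iv_i'\Big),\qquad\Big(\theta-\sum_iu_i,\,\sum_iu_i'-\theta\Big).
\]
The integer $\mu=2\kappa^2+1$ exceeds all the values of $|f_l|$ and $|f_l'|$. Replace each pair with the two pairs $(\mu+f_l,\mu+f_l')$ and $(\mu-f_l,\mu-f_l')$. This gives $2r+6$ pairs $(g,g')$ of affine functions with positive integer values. Their products sum to $\Psi_0+2\Phi$, where $\Psi_0=(2r+6)\mu^2$.

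\emph{The diagram.} All errors are independent. Let $X$ be a source of variance one, and let
\[
U_{i0}=X+\epsilon_{U_{i0}},\qquad U_{ij}=U_{i,j-1}+\epsilon_{U_{ij}},\qquad P_{ij}=U_{ij}+\epsilon_{P_{ij}}
\]
for $j\geq1$, with error variances $1$, $z_{ij}-z_{i,j-1}$ and $1/(\delta t_{ij})$. To an affine function $g=c+\sum_i(\alpha_iu_i+\gamma_iv_i)$, associate the linear combination
\[
\hat g=c\,\delta X-\sum_i\alpha_i(U_{i0}-X)-\sum_i\gamma_i(U_{im_i}-U_{i0}).
\]
Make an independent primed copy of all this, with source $X'$. For each of the $2r+6$ pairs, add a node $C=\hat g+\hat g'+\epsilon_C$ with error variance $1/\delta$. Finally, let
\[
Y=2X'+\delta^3(2\Psi_0-1)X+\epsilon_Y,
\]
with error variance one. The candidates are the nodes $P_{ij}$, $P_{ij}'$ and $C$, all of which are childless.

Without the nodes $C$, the diagram is a tree. Among these nodes, $2r$ have at most four parents, and six have at most $2r+2$. So the cycle rank is at most $6r+6(2r+1)=18r+6$.

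\emph{Correctness.} Let $S$ be a set of candidates, and let $Z$ be its part among the $P_{ij}$ and $P_{ij}'$. The set $Z$ specifies sets $J_i$ and $J_i'$. The covariances of $U_{ij}$ with $X$, $U_{i0}-X$ and $U_{im_i}-U_{i0}$ are $1$, $1$ and $z_{ij}$. The two differences are independent of $X$ and of the other chains. By Equation \ref{eq:weak}, their covariances with $X$ given $Z$ are $-\delta u_i+O(\delta^2)$ and $-\delta v_i+O(\delta^2)$.

Given $Z$, the two copies are still independent. So $\sigma_{XX'\cdot Z}=0$, and the node $C$ of the pair $(g,g')$ satisfies
\[
\sigma_{XC\cdot Z}=\delta g+O(\delta^2),\qquad\sigma_{X'C\cdot Z}=\delta g'+O(\delta^2).
\]
The inverse covariance matrix given $Z$ of the nodes $C$ in $S$ is $\delta$ times the identity, up to $O(\delta^2)$. Hence $\sigma_{XX'\cdot S}=-\delta^3\Psi(S)+O(\delta^4)$, where $\Psi(S)$ is the sum of $gg'$ over these nodes. As $\sigma^2_{X\cdot S}=1+O(\delta)$,
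\[
\sigma_{XY\cdot S}=\delta^3\big(2\Psi_0-1-2\Psi(S)\big)+O(\delta^4).
\]
The products $gg'$ are positive, so the integer $\Psi(S)$ is at most $\Psi_0+2\Phi$, with equality when $S$ contains all the nodes $C$. Also, $\Psi(\emptyset)=0$. For small $\delta$, some set therefore reverses the sign if and only if $\Phi=0$ is attained.

\emph{The choice of $\delta$.} Multiplied by $\delta\prod_{i,j}t_{ij}$, the entries of $\Sigma$ become polynomials in $\delta$ of bounded degree, with integer coefficients of polynomial bit length. The sign of $\sigma_{XY\cdot S}$ is that of the minor with rows $(X,S)$ and columns $(Y,S)$. The Leibniz formula bounds the coefficients of all these minors by one integer $B$, computable in polynomial time. A non-zero integer polynomial with coefficients bounded by $B$ in absolute value has no root in $(0,1/(B+1)]$. So $\delta=1/(B+1)$ is small enough for every $S$, and the reduction takes polynomial time.

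\emph{Conclusion.} Take an instance of \textsc{Subset Sum} with $n$ positive integers. Split them into $r$ groups of nearly equal size, and list the subset sums of each group. This is the usual grouping argument \citep[compare][]{PatrascuWilliams2010}. Taking $r=n$ proves NP-hardness.

Now let $r$ be fixed, and let the integers have $O(n)$ digits. The resulting instance of \textsc{Reversal} has $k\leq18r+6$, and it is built in time $O((n2^{n/r})^c)$ for an absolute constant $c$. By taking $r$ large, an algorithm with running time $f(k)\,\ell^{o(k)}$ would solve these instances of \textsc{Subset Sum} in time $O(2^{\varepsilon n})$ for every $\varepsilon>0$. The standard reduction from 3-SAT produces such instances, with $n$ linear in the number of variables and clauses \citep[Section 34.5.5]{Cormen2009}. By the sparsification lemma, an $O(2^{\varepsilon n})$ algorithm for every $\varepsilon>0$, with this meaning of $n$, contradicts the exponential time hypothesis \citep{Impagliazzo2001}.
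\end{proof}

\end{document}
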